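\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the tight error bound for the NTK approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boix-Adser\`a and Littwin proved that, in lazy training with the square loss and rescaling factor $\alpha$, the neural tangent kernel (NTK) approximation has error $O(T/\alpha)$ at time $T$. We prove their theorem in under a page, using the product rule and the Cauchy--Schwarz inequality. The hypotheses and the time range are unchanged, and the constant improves from $6$ to $\sqrt{2}$.
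\end{abstract}

\section{Introduction}

The NTK approximation \cite{jacot} replaces a model by its linearization at the initial weights, which turns training with the square loss into a linear differential equation. Chizat, Oyallon and Bach \cite{cob} showed that the approximation becomes accurate when the output of the model is multiplied by a large factor $\alpha$, with error $O(T^2/\alpha)$ at time $T$. Boix-Adser\`a and Littwin \cite{bl} improved this to $O(T/\alpha)$ and gave a matching example. The first bound takes a few lines to prove. The only proof of the second that we know of is the original one, which develops a perturbation theory for product integrals. This leads us to ask:
\begin{center}
\textit{Does the tight bound have a proof as elementary as that of the quadratic bound?}
\end{center}

\subsection{The lazy training setting of \cite{cob,bl}}

\paragraph{Rescaled model}
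Let $\cF$ be a real Hilbert space and let $h : \R^p \to \cF$ be continuously differentiable. Fix a target $y^* \in \cF$, a factor $\alpha > 0$ and initial weights $\bw_0$. Throughout, the loss is $R(y) = \frac12\|y - y^*\|^2$, and training means the gradient flow
\begin{align}\label{eq:flow}
\frac{d\bw}{dt} = -\frac{1}{\alpha^2}\nabla_{\bw} R(\alpha h(\bw)), \qquad \bw(0) = \bw_0\,.
\end{align}
For an operator $A$, we write $A^\top$ for its adjoint and $\|A\|$ for its operator norm.

\paragraph{Linearized model}
Put $\bar h(\bw) = h(\bw_0) + Dh(\bw_0)(\bw - \bw_0)$, and let $\bar\bw(t)$ solve \eqref{eq:flow} with $\bar h$ in place of $h$. The NTK approximation to the trained model $\alpha h(\bw(T))$ is $\alpha \bar h(\bar\bw(T))$.

\paragraph{How large is the error?}
The answer of \cite{bl} involves the two quantities
\[
R_0 = R(\alpha h(\bw_0)) \qquad \mbox{and} \qquad \kappa = \frac{T}{\alpha}\Lip(Dh)\sqrt{R_0}\,.
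\]

\begin{proposition}[Theorem 1.2 of \cite{bl}]\label{prop:bl}
If $Dh$ has Lipschitz constant $\Lip(Dh)$ on the ball of radius $\rho$ centered at $\bw_0$, and $0 \leq T \leq \alpha^2\rho^2/R_0$, then
\[
\|\alpha h(\bw(T)) - \alpha \bar h(\bar\bw(T))\| \leq \min\big(6\kappa\sqrt{R_0},\, \sqrt{8R_0}\big)\,.
\]
\end{proposition}

Nothing is assumed here about the size or the conditioning of $Dh(\bw_0)$, and this is the source of the difficulty.

\subsection{Our results}

We give a short, self-contained proof of Proposition~\ref{prop:bl}. It also yields a smaller constant.

\begin{theorem}[Error of the NTK approximation]\label{thm:main}
Under the hypotheses of Proposition~\ref{prop:bl},
\[
\|\alpha h(\bw(T)) - \alpha \bar h(\bar\bw(T))\| \leq \min\big(\sqrt{2}\,\kappa\sqrt{R_0},\, \sqrt{8R_0}\big)\,.
\]
\end{theorem}

The entire proof is in Section~\ref{ssec:proof}. The following converse shows that only the constants can be improved. For completeness we verify it in Appendix~\ref{app:converse}, using the example of \cite{bl}.

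\begin{theorem}[Converse; Theorem 1.3 of \cite{bl}]\label{thm:converse}
Given any positive values of $\alpha$, $T$, $\Lip(Dh)$ and $R_0$, some training problem with $p = 1$ and $\cF = \R$ has these parameters and satisfies
\[
|\alpha h(w(T)) - \alpha \bar h(\bar w(T))| \geq \tfrac15 \min(\kappa,1)\sqrt{R_0}\,.
\]
\end{theorem}

\paragraph{Comparison to \cite{bl}}
The original proof of Proposition~\ref{prop:bl} passes through one auxiliary theorem, eight lemmas and six claims. It writes the dynamics as a product integral, reduces to finite dimension, and differentiates along an interpolation between two product integrals. It then bounds the derivative by discretizing time and telescoping a Lipschitz estimate for the matrix function $X \mapsto e^{-tXX^\top}X$. Our proof has none of these steps. It uses the identity for the decrease of the loss twice: once for the training run, and once for a linearized run that is read backward in time.

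\subsection{Additional related literature}

\paragraph{Ideas taken from \cite{cob,bl}}
The bound on the movement of the weights in our Step~1 is Proposition~3.1 of \cite{bl}, where it is traced to \cite{cob}. We include its one-line proof. The idea of splitting the kernel perturbation into two terms, each with one large Jacobian factor to be absorbed by the dynamics, is already in Lemma~3.3 of \cite{bl}. What we change is the way that factor is absorbed.

\paragraph{Other comparisons with a fixed kernel}
Our Step~2 is Duhamel's formula paired with a test vector. Bowman and Mont\'ufar \cite{bm} apply this formula to NTK dynamics under the name ``damped deviations,'' and estimate it through the operator norm of the kernel perturbation. For the linearization error when the Jacobian is well conditioned, see the survey \cite{bmr}. Finite-time comparisons involving frozen and piecewise-frozen Jacobians are studied in \cite{jeong}.

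\paragraph{Duality and energy estimates}
The tools we use are classical. Testing an error against a solution of the backward equation is standard in the numerical analysis of parabolic problems \cite{lr,thomee}. Factoring a perturbation and applying Cauchy--Schwarz in time is the mechanism of Kato's theory of smooth perturbations \cite{kato}. Our contribution is to show that these tools suffice for the tight bound. No result from these works is needed below.

\section{Application to product integrals}\label{sec:application}

Our argument also strengthens the auxiliary theorem on which \cite{bl} rests. This section is not used in the proof of Theorem~\ref{thm:main}.

Let $A_t, B_t : \R^p \to \cF$ be linear operators that depend continuously on $t \in [0,T]$. Let $P_A$ be the map $x(0) \mapsto x(T)$ for the equation $\dot x = -A_tA_t^\top x$, that is, the product integral $\prod_0^T e^{-A_tA_t^\top dt}$. Define $P_B$ in the same way. Theorem~A.8 of \cite{bl} states that
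\[
\|P_A - P_B\| \leq \big(2\sqrt{T} + 3T\,\cV\big) \sup_{t \in [0,T]}\|A_t - B_t\|\,,
\]
where $\cV$ is the total variation of $t \mapsto A_t - B_t$. We can remove the total variation term, and replace the supremum by a root mean square.

\begin{proposition}[Difference of product integrals]\label{prop:product}
For $A_t$ and $B_t$ as above,
\[
\|P_A - P_B\| \leq \Big(2\int_0^T \|A_t - B_t\|^2\,dt\Big)^{1/2} \leq \sqrt{2T}\sup_{t \in [0,T]}\|A_t - B_t\|\,.
\]
\end{proposition}
\begin{proof}
Appendix~\ref{app:product} gives the details.
\end{proof}

\section{Proof ideas and proof}

\subsection{Proof ideas for Theorem~\ref{thm:main}}

Write $J_t = Dh(\bw(t))$ for the Jacobian and $K_t = J_tJ_t^\top$ for the kernel. The residual of the model is driven by $K_t$, and that of the linearized model by $K_0$. The hypotheses control $J_t - J_0$. They do not control $K_t - K_0$, which contains a further Jacobian factor of arbitrary size.

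\paragraph{Proofs of \cite{cob} and \cite{bl}}
In \cite{cob}, the extra factor is bounded by the Lipschitz constant of $h$, which loses the tight rate. In \cite{bl}, it is multiplied by an evolution operator, and the product is bounded \emph{in operator norm at every time}. For a constant kernel this is an eigenvalue calculation. For a moving kernel it takes up most of their proof.

\paragraph{New approach: follow one vector}
If we first pair the error with a unit vector, then the extra factor only ever acts on a single trajectory, and we only need to control it \emph{on average over time}. We arrange that $J_t^\top$ acts on a trajectory driven by $K_t$, and $J_0^\top$ on a trajectory driven by $K_0$. In each case the squared norm of the resulting vector is the rate at which the loss of that trajectory decreases. Its integral is therefore at most the initial loss, however large the Jacobian is.

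\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

Let $J_t = Dh(\bw(t))$, $K_t = J_tJ_t^\top$ and $\Delta_t = J_t - J_0$. The residuals $r(t) = y^* - \alpha h(\bw(t))$ and $\bar r(t) = y^* - \alpha \bar h(\bar\bw(t))$ start from the same vector, of norm $\sqrt{2R_0}$, and we must bound $\|r(T) - \bar r(T)\|$. By \eqref{eq:flow} and the chain rule,
\[
\dot\bw = \alpha^{-1}J_t^\top r\,, \qquad \dot r = -K_t r\,, \qquad \dot{\bar r} = -K_0\bar r\,.
\]
Any solution of an equation $\dot x = -A_tA_t^\top x$ on $[0,T]$ has $\frac{d}{dt}\|x\|^2 = -2\|A_t^\top x\|^2$, and hence
\begin{align}\label{eq:energy}
\|x(t)\| \leq \|x(0)\| \qquad \mbox{and} \qquad \int_0^T \|A_t^\top x(t)\|^2\,dt \leq \tfrac12\|x(0)\|^2\,.
\end{align}
In particular $\|r\|, \|\bar r\| \leq \sqrt{2R_0}$, which gives the bound $\sqrt{8R_0}$, and $\int_0^T\|J_t^\top r\|^2\,dt \leq R_0$.

\paragraph{Step 1: the Jacobian moves little}
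For $t \leq T$, Cauchy--Schwarz gives
\[
\|\bw(t) - \bw_0\| \leq \frac1\alpha\int_0^t\|J_s^\top r(s)\|\,ds \leq \frac{\sqrt{tR_0}}{\alpha} \leq \rho\,.
\]
So $\|\Delta_t\| \leq \Lip(Dh)\sqrt{tR_0}/\alpha$, and therefore $\int_0^T\|\Delta_t\|^2\,dt \leq \kappa^2/2$.

\paragraph{Step 2: test against the backward flow}
Fix a unit vector $v \in \cF$ and let $z(t) = e^{-(T-t)K_0}v$. Applying \eqref{eq:energy} to $t \mapsto z(T-t)$ shows that $\|z\| \leq 1$ and $\int_0^T\|J_0^\top z\|^2\,dt \leq \frac12$. Since $K_0$ is self-adjoint, $\bar r(T) = e^{-TK_0}r(0)$ and $\dot z = K_0z$, the product rule gives
\begin{align}\label{eq:duality}
\ip{v}{\bar r(T) - r(T)} = \ip{z(0)}{r(0)} - \ip{z(T)}{r(T)} = \int_0^T\ip{z}{(K_t - K_0)r}\,dt\,.
\end{align}

\paragraph{Step 3: apply Cauchy--Schwarz}
Substitute $K_t - K_0 = J_0\Delta_t^\top + \Delta_tJ_t^\top$ into \eqref{eq:duality}. By (a) the bounds $\|r\| \leq \sqrt{2R_0}$ and $\|z\| \leq 1$, and (b) Cauchy--Schwarz with the three integral bounds above,
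\begin{align*}
\ip{v}{\bar r(T) - r(T)}
&= \int_0^T\Big(\ip{J_0^\top z}{\Delta_t^\top r} + \ip{\Delta_t^\top z}{J_t^\top r}\Big)\,dt \\
&\stackrel{(a)}{\leq} \int_0^T\|\Delta_t\|\Big(\sqrt{2R_0}\,\|J_0^\top z\| + \|J_t^\top r\|\Big)\,dt \\
&\stackrel{(b)}{\leq} \frac{\kappa}{\sqrt2}\Big(\sqrt{R_0} + \sqrt{R_0}\Big) = \sqrt2\,\kappa\sqrt{R_0}\,.
\end{align*}
Taking the supremum over $v$ finishes the proof. \qed

\section{Discussion}

The Lipschitz hypothesis and the restriction on $T$ enter only in Step~1. For every continuously differentiable model, Steps~2 and~3 give
\[
\|\alpha h(\bw(T)) - \alpha\bar h(\bar\bw(T))\|^2 \leq 4R_0\int_0^T\|Dh(\bw(t)) - Dh(\bw_0)\|^2\,dt\,.
\]
Thus any estimate on the drift of the Jacobian along the training path, such as one from H\"older continuity, gives an error bound for the NTK approximation.

Like the proof in \cite{bl}, ours treats gradient flow on the square loss, where the residual solves a linear equation. We have also not tried to find the best constant in front of $\kappa\sqrt{R_0}$. It is at most $\sqrt2$ by Theorem~\ref{thm:main}, and at least $\sqrt2/e$ by letting $\kappa \to 0$ in \eqref{eq:lower} below.

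\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Write $L$ for the prescribed value of $\Lip(Dh)$. Following \cite{bl}, take $h(w) = w/\sqrt{T} + Lw^2/2$, $w_0 = 0$ and $y^* = \sqrt{2R_0}$. Then $K_0 = 1/T$, so $\bar r(T) = y^*/e$. Since $h'(w)^2 = 1/T + 2Lh(w)$, the normalized residual $x(s) = r(sT)/y^*$ solves
\[
x' = -\big(1 + 2\sqrt2\,\kappa\,(1 - x)\big)\,x\,, \qquad x(0) = 1\,.
\]
We have $x(s) = \exp(-\int_0^{sT}K_t\,dt) \in (0,1]$. Hence $x' \leq -x$, and so $x(s) \leq e^{-s}$. Feeding this back into the equation,
\[
\log x(1) \leq -1 - 2\sqrt2\,\kappa\int_0^1(1 - e^{-s})\,ds = -1 - \frac{2\sqrt2}{e}\,\kappa \leq -1 - \kappa\,.
\]
Therefore
\begin{align}\label{eq:lower}
\bar r(T) - r(T) \geq \frac{\sqrt2}{e}\,(1 - e^{-\kappa})\sqrt{R_0}\,.
\end{align}
The theorem follows because $1 - e^{-\kappa} \geq (1 - e^{-1})\min(\kappa,1)$ and $\frac{\sqrt2}{e}(1 - e^{-1}) > \frac15$. \qed

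\section{Deferred details from Section~\ref{sec:application}}\label{app:product}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Fix unit vectors $u, v \in \cF$, and let $x$, $\bar x$ and $z$ solve the linear equations
\[
\dot x = -A_tA_t^\top x\,, \qquad \dot{\bar x} = -B_tB_t^\top\bar x\,, \qquad \dot z = B_tB_t^\top z\,,
\]
with $x(0) = \bar x(0) = u$ and $z(T) = v$. The product rule shows that $\ip{z}{\bar x}$ is constant, so $\ip{v}{P_Bu} = \ip{z(0)}{x(0)}$. Put $C_t = A_t - B_t$, so that $A_tA_t^\top - B_tB_t^\top = B_tC_t^\top + C_tA_t^\top$. Applying \eqref{eq:energy} to $x$ and to $t \mapsto z(T-t)$, and then Cauchy--Schwarz,
\begin{align*}
\ip{v}{(P_B - P_A)u}
&= \ip{z(0)}{x(0)} - \ip{z(T)}{x(T)}
= \int_0^T\Big(\ip{B_t^\top z}{C_t^\top x} + \ip{C_t^\top z}{A_t^\top x}\Big)\,dt \\
&\leq \int_0^T\|C_t\|\big(\|B_t^\top z\| + \|A_t^\top x\|\big)\,dt
\leq \sqrt2\,\Big(\int_0^T\|C_t\|^2\,dt\Big)^{1/2}\,.
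\end{align*}
Now take the supremum over $u$ and $v$.
\end{proof}

\end{document}
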